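Claude

*Autonomous unpublished manuscript*

A SHORT PROOF, AND A CORRECTION, OF THE CONVERGENCE RATE OF ACCELERATED PROXIMAL GRADIENT FOR ROBUST PCA

Abstract. This paper revisits the main theorem of Lin, Ganesh, Wright, Wu, Chen, and Ma, an $O(k^{-2})$ bound for Robust PCA by accelerated proximal gradient with continuation. As printed, that bound is false, because it omits the momentum accumulated during continuation. We prove a corrected bound for the unmodified algorithm. It reduces to the printed one, with the same constant, when the momentum is reset at the end of continuation. The proof applies a single subgradient inequality at two points and sums. It needs no descent lemma, quadratic majorizer, or proximal gradient inequality. We also show that neither a larger constant nor the recommended parameter values can rescue the printed statement.

Key words. Robust PCA, Proximal gradient algorithms, Proximal point algorithms, Continuation, Convergence rate.

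AMS subject classifications. 65K05, 90C25

**1. Introduction.**

Robust PCA splits a data matrix $D\in\mathbb{R}^{m\times n}$ into a low-rank part $A$ and a sparse part $E$. Under suitable conditions, the two parts are found by minimizing $g(X)\doteq\|A\|_*+\lambda|E|_1$ over pairs $X=(A,E)$ with $A+E=D$ [4]. Here $\|\cdot\|_*$ is the nuclear norm, $|\cdot|_1$ is the entrywise $\ell^1$ norm, and $\lambda>0$. Lin et al. [10] replace the constraint by a penalty and solve

$$\min_X\ F(X)\doteq\bar\mu\,g(X)+\tfrac12\|D-A-E\|_F^2. \tag{1.1}$$

Their method is FISTA [2] with continuation. The weight on $g$ starts at $\mu_0$ and shrinks by a factor $\eta$ per iteration until it reaches $\bar\mu$, at iteration

$$k_0\doteq\left\lceil\frac{\log(\mu_0/\bar\mu)}{\log(1/\eta)}\right\rceil .$$

(The rounding is implicit in [10]. The quotient is an integer in all our examples.) Write $\|X\|_F^2=\|A\|_F^2+\|E\|_F^2$. The main result of that paper [10, Theorem 2.1] asserts that, for every minimizer $X^*$ of (1.1),

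$$F(X_k)-F(X^*)\le\frac{4\,\|X_{k_0}-X^*\|_F^2}{(k-k_0+1)^2},\qquad k>k_0. \tag{1.2}$$

For the proof, the reader is referred to the analysis in [2]. However, that analysis starts from zero momentum, whereas the algorithm reaches iteration $k_0$ with the momentum of all its earlier steps. We will see that (1.2) can fail as a result, so the theorem cannot be proved as printed. We prove instead a bound that includes the missing momentum terms, and that is exactly (1.2) when they vanish.

The shortest analyses of FISTA that we know follow [14, 5]; a recent account is [1, Appendix A]. They have two stages. The first establishes the proximal gradient inequality [2, Lemma 2.3] from the descent lemma, the convexity of the smooth term, and the optimality of the proximal step. The second applies that inequality at an auxiliary point, invokes the convexity of $F$, and telescopes. For (1.1), the first stage and the auxiliary point can both be removed. The step taken by the difference $A-E$ already gives a subgradient of the whole objective at the new iterate, and the definition of a subgradient does the rest.

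The ingredients have precedents. The subgradient in question is the residual in the stopping rule of [13] and [10, (2.10)–(2.11)]. The view of thresholding for a quadratic loss as an exact proximal step in another metric goes back to the surrogate functionals of [8], and related seminorms are used for acceleration in [6]. In this view the algorithm is an instance of Güler's accelerated proximal point method [9]. Our weights and auxiliary sequence are the standard ones [12, 2, 7]. Our contributions are the direct proof obtained by combining these ideas for (1.1), the corrected statement, and the counterexamples.

In Section 2, we state the algorithm and prove the corrected theorem. Section 3 shows that the correction is necessary. Finally, Section 4 discusses the scope of the argument.

**2. The Subgradient Approach.**

**2.1. General Formulation.** Algorithm 1 below, with step 2 omitted, is [10, Algorithm 2]. Step 2 is an optional restart. The matrices $\frac12(D\pm V_k)$ are those called $G_k^A$ and $G_k^E$ in [10].

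Let $\mathcal S_\varepsilon[x]\doteq\operatorname{sgn}(x)\max(|x|-\varepsilon,0)$. The minimizer in step 4 is obtained by applying $\mathcal S_{\mu_k/2}$ to the singular values of $\frac12(D+V_k)$ [3, Theorem 2.1]. The minimizer in step 5 is obtained by applying $\mathcal S_{\lambda\mu_k/2}$ to the entries of $\frac12(D-V_k)$.

**Algorithm 1 (Accelerated Proximal Gradient with Continuation)**

Input: $D$, $\lambda>0$, $\mu_0\ge\bar\mu>0$, $\eta\in(0,1)$. Set $X_0=Y_0=0$ and $t_0=1$.

1. **for** $k=0,1,2,\dots$ **do**
2. (Optional restart.) If $k=k_0$, then $Y_k\leftarrow X_k$ and $t_k\leftarrow1$.
3. $V_k\leftarrow Y_k^A-Y_k^E$, where $Y_k=(Y_k^A,Y_k^E)$.
4. $A_{k+1}\leftarrow\arg\min_A\ \mu_k\|A\|_*+\|A-\frac12(D+V_k)\|_F^2$.
5. $E_{k+1}\leftarrow\arg\min_E\ \lambda\mu_k|E|_1+\|E-\frac12(D-V_k)\|_F^2$.
6. $t_{k+1}\leftarrow\frac12\big(1+\sqrt{4t_k^2+1}\big)$, $\ \mu_{k+1}\leftarrow\max(\eta\mu_k,\bar\mu)$.
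7. $X_{k+1}\leftarrow(A_{k+1},E_{k+1})$, $\ Y_{k+1}\leftarrow X_{k+1}+\frac{t_k-1}{t_{k+1}}(X_{k+1}-X_k)$.
8. **end for**

Step 6 gives

$$t_{k+1}^2-t_{k+1}=t_k^2,\qquad t_k+\tfrac12\le t_{k+1}\le t_k+1. \tag{2.1}$$

**2.2. The Convergence Rate.** In the following statement, $t_{k_0}$ and $Y_{k_0}$ denote the values after step 2.

THEOREM 2.1. *Run Algorithm 1, with or without the restart. Let $X^*$ be any minimizer of $F$, and let $\tau\doteq t_{k_0}$. Then for all $k>k_0$,*

$$F(X_k)-F(X^*)\le 4\,\frac{\|X_{k_0}-X^*+\tau(Y_{k_0}-X_{k_0})\|_F^2+(\tau^2-\tau)\big(F(X_{k_0})-F(X^*)\big)}{(k-k_0+2\tau-1)^2}. \tag{2.2}$$

*With the restart, $\tau=1$ and $Y_{k_0}=X_{k_0}$, so* (2.2) *is exactly* (1.2).

*Proof.* Let $u(A,E)\doteq A-E$. Fix $k\ge k_0$, so that $\mu_k=\bar\mu$, and put $S_k\doteq u(Y_k-X_{k+1})=V_k-A_{k+1}+E_{k+1}$. The optimality conditions in steps 4 and 5 are

$$D+V_k-2A_{k+1}\in\mu_k\,\partial\|A_{k+1}\|_*,\qquad D-V_k-2E_{k+1}\in\lambda\mu_k\,\partial|E_{k+1}|_1 .$$

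The gradient of the quadratic term of $F$ at $X_{k+1}$ is $A_{k+1}+E_{k+1}-D$ in each variable. Adding it to the two left-hand sides gives $(S_k,-S_k)\in\partial F(X_{k+1})$, that is,

$$F(X_{k+1})-F(X)\le\langle S_k,\,u(X_{k+1}-X)\rangle\quad\text{for all }X. \tag{2.3}$$

Let $d_k\doteq F(X_k)-F(X^*)$ and $Z_k\doteq u\big(X_k-X^*+t_k(Y_k-X_k)\big)$. By step 7,

$$Z_{k+1}=(t_k-1)\,u(X_{k+1}-X_k)+u(X_{k+1}-X^*)=Z_k-t_kS_k .$$

Add $t_k^2-t_k\ge0$ times (2.3) at $X=X_k$ to $t_k$ times (2.3) at $X=X^*$:

$$t_k^2d_{k+1}-(t_k^2-t_k)d_k\ \le\ \langle Z_k-Z_{k+1},Z_{k+1}\rangle\ \le\ \tfrac12\|Z_k\|_F^2-\tfrac12\|Z_{k+1}\|_F^2. \tag{2.4}$$

By (2.1), both outer expressions telescope. Hence, for $k>k_0$,

$$t_{k-1}^2\,d_k\le(\tau^2-\tau)\,d_{k_0}+\tfrac12\|Z_{k_0}\|_F^2. \tag{2.5}$$

Since $2t_{k-1}\ge k-k_0+2\tau-1$ and $\frac12\|u(X)\|_F^2\le\|X\|_F^2$, this proves (2.2). ∎

**2.3. A Bound from the Initial Data.** For the unmodified algorithm, the same computation gives a bound that involves no intermediate iterate. The treatment of the changing weight follows [11, Proposition 4], where the weights decay polynomially.

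PROPOSITION 2.2. *Without the restart, for all $k\ge1$,*

$$F(X_k)-F(X^*)\le\frac{4}{(k+1)^2}\left(\|X^*\|_F^2+\frac{(\mu_0-\bar\mu)\,g(X^*)}{(1-\eta)^2}\right).$$

*Proof.* Let $F_k\doteq F+(\mu_k-\bar\mu)g$, so that $F\le F_{k+1}\le F_k$, and redefine $d_k\doteq F_k(X_k)-F(X^*)$. The derivation of (2.3) applies to $F_k$ for every $k\ge0$. Since $d_{k+1}\le F_k(X_{k+1})-F(X^*)$, inequality (2.4) holds with $t_k(\mu_k-\bar\mu)g(X^*)$ added to its upper bounds. Sum from $0$, using $t_0=1$, $Z_0=-u(X^*)$, and

$$\sum_{j\ge0}t_j(\mu_j-\bar\mu)\le(\mu_0-\bar\mu)\sum_{j\ge0}(j+1)\eta^j=\frac{\mu_0-\bar\mu}{(1-\eta)^2}.$$

The claim follows from $F(X_k)-F(X^*)\le d_k$ and $2t_{k-1}\ge k+1$. ∎

**3. Necessity of the Correction.** In this section there is no restart. The bound (1.2) fails when $X_{k_0}$ lands near $X^*$ at high speed, so that $X_{k_0+1}$ overshoots. We write $\beta_0\doteq0$ and $\beta_k\doteq(t_{k-1}-1)/t_k$ for $k\ge1$.

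*A Scalar Example.* Take $m=n=1$, $D=144$, $\lambda=10$, $\mu_0=32$, $\bar\mu=1$, and $\eta=\frac12$. Then $k_0=5$ and

$$F(A,E)=143.5+(|A|-A)+(10|E|-E)+\tfrac12(143-A-E)^2,$$

so the unique minimizer is $X^*=(143,0)$. Put $r_k\doteq144-A_k$ and $w_k\doteq144-Y_k^A$, so that $r_0=w_0=144$. As long as $|w_k|\le10\mu_k$ and $w_k+\mu_k\le288$, the algorithm gives

$$E_{k+1}=0,\qquad r_{k+1}=\tfrac12(w_k+\mu_k),\qquad w_{k+1}=r_{k+1}+\beta_{k+1}(r_{k+1}-r_k).$$

Table 3.1 lists the resulting values, and shows that both conditions hold for $k\le5$.

| $k$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|---|
| $\mu_k$ | 32 | 16 | 8 | 4 | 2 | 1 | 1 |
| $\beta_k$ | 0 | 0 | 0.28175 | 0.43404 | 0.53106 | 0.59878 | |
| $r_k$ | 144 | 88 | 52 | 24.928 | 8.589 | 0.956 | −1.307 |
| $w_k$ | 144 | 88 | 41.857 | 13.178 | −0.088 | −3.615 | |

TABLE 3.1. **Iterates in the Scalar Example.** *Non-integer entries are rounded.*

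At $k=6$, the left side of (1.2) is $\frac12(r_6-1)^2>2.6$, while the right side is $(r_5-1)^2<0.003$. Thus (1.2) is false.

*The Recommended Parameters.* The settings used in [10] are

$$m=n,\qquad\lambda=m^{-1/2},\qquad\mu_0=0.99\,\|D\|_2,\qquad\eta=0.9,\qquad\bar\mu/\mu_0\le10^{-5}. \tag{3.1}$$

One might hope that (1.2) holds for these settings, perhaps with a larger constant. It does not.

PROPOSITION 3.1. *For every $C>0$ there are an instance satisfying* (3.1) *and a minimizer $X^*$ such that*

$$F(X_{k_0+1})-F(X^*)>C\,\|X_{k_0}-X^*\|_F^2. \tag{3.2}$$

*Proof.* See Appendix A. ∎

**4. Discussions.** The qualitative conclusion of [10] stands: the algorithm converges at the rate $O(k^{-2})$. The explicit estimate needs either the momentum terms in (2.2) or one restart. With the restart, (2.5) gives slightly more than was claimed. The numerator of (1.2) can be lowered to

$$2\,\|(A_{k_0}-A^*)-(E_{k_0}-E^*)\|_F^2,$$

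so the error in the sum $A+E$ plays no role.

The proof uses only the convexity of the two regularizers, but it relies on the penalty being quadratic. It therefore does not replace the usual analysis of FISTA for a general smooth term. The dual method of [10, Section 3] does not depend on (1.2) and is unaffected by our examples.

**Appendix A. Proof and Details for the Recommended Parameters.**

In this appendix we prove Proposition 3.1. Section A.1 constructs a scalar instance in which $\lambda$ is free. Section A.2 embeds it in a matrix instance with $\lambda=m^{-1/2}$. Nothing here is used in Section 2.

**A.1. The Scalar Instance.** Take $D=1$, $\mu_0=0.99$, $\eta=0.9$, and $\bar\mu=\eta^K\mu_0$, where the integer $K$ is large enough that $\eta^K\le10^{-5}$. Then $k_0=K$. For indices up to $K$, define

$$p_0\doteq0,\qquad p_{k+1}\doteq\frac{\beta_{k+1}}{\eta}(1+p_k),\qquad z_k\doteq\sum_{j<k}\mu_j(1+\eta p_{j+1}).$$

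For $k\ge1$, (2.1) gives $\beta_k=\sqrt{1-1/t_k}-1/t_k$, which increases from $0$ to $1$. Hence $p_k$, whose value does not depend on $K$, is nondecreasing and grows exponentially.

Also $\mu_{k+1}p_{k+1}\le\mu_kp_k+\mu_k$, so $\mu_kp_k\le10$ and $z_k\le11k$. In the other direction, $z_{K-1}\ge\mu_0+\mu_1+\mu_2>2$. Set

$$\varepsilon\doteq\frac{1-\mu_{K-1}}{z_{K-1}},\qquad\lambda\doteq1-2\varepsilon .$$

Then $\frac1{1100K}\le\varepsilon<\frac12$. Consequently $0<\lambda<1$, and $\varepsilon p_K\to\infty$ as $K\to\infty$.

The numbers $h_k\doteq1-\mu_k-\varepsilon z_k$ satisfy $h_0>0$, $h_{K-1}=0$, and

$$h_{k+1}-h_k=\mu_k\big[1-\eta-\varepsilon(1+\eta p_{k+1})\big].$$

The bracket is nonincreasing in $k$, so once $h_k$ decreases it keeps decreasing. Its minimum over $0\le k\le K-1$ is therefore at an endpoint, and

$$0\le\varepsilon z_k\le1-\mu_k,\qquad0\le k<K. \tag{A.1}$$

Write $X_k=(a_k,e_k)$, $x_k\doteq e_k-a_k$, and $y_k\doteq-V_k$. Steps 4 and 5 read

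$$a_{k+1}=\mathcal S_{\mu_k/2}\big[\tfrac12(1-y_k)\big],\qquad e_{k+1}=\mathcal S_{\lambda\mu_k/2}\big[\tfrac12(1+y_k)\big].$$

We claim that

$$y_k=\varepsilon z_k\quad\text{and}\quad y_k-x_k=\varepsilon\mu_kp_k,\qquad0\le k\le K. \tag{A.2}$$

This holds for $k=0$. If it holds for some $k<K$, then (A.1) gives

$$a_{k+1}=\tfrac12(1-y_k-\mu_k),\qquad e_{k+1}=\tfrac12(1+y_k-\lambda\mu_k),\qquad x_{k+1}=y_k+\varepsilon\mu_k .$$

Hence $y_{k+1}-x_{k+1}=\beta_{k+1}(x_{k+1}-x_k)=\varepsilon\mu_{k+1}p_{k+1}$, and $y_{k+1}-y_k=\varepsilon\mu_k(1+\eta p_{k+1})$. This completes the induction.

Since $y_{K-1}=1-\mu_{K-1}$, we obtain $a_K=0$ and $e_K=x_K=1-(1-\varepsilon)\mu_{K-1}$. Next, the identity

$$F(a,e)-F(0,1-\lambda\bar\mu)=\bar\mu(|a|-\lambda a)+\lambda\bar\mu(|e|-e)+\tfrac12(1-a-e-\lambda\bar\mu)^2$$

shows that $X^*=(0,1-\lambda\bar\mu)$ is the minimizer, and that $F(a,e)-F(X^*)\ge-\bar\mu a$. Both $1-e_K$ and $\lambda\bar\mu$ lie in $[0,2\bar\mu]$, so

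$$\|X_K-X^*\|_F^2\le4\bar\mu^2 .$$

On the other hand, (A.2) gives $1-y_K\le(2-\varepsilon p_K)\bar\mu$. Therefore $a_{K+1}\le\frac12(1-y_K+\bar\mu)\le\frac12(3-\varepsilon p_K)\bar\mu$, and

$$F(X_{K+1})-F(X^*)\ge\tfrac12(\varepsilon p_K-3)\,\bar\mu^2 .$$

So (3.2) holds once $K$ is large enough that $\varepsilon p_K>8C+3$.

**A.2. Embedding in a Matrix Instance.** Fix such a $K$. Both sides of (3.2) are continuous in the scalar weight $\lambda\in(0,1)$. So (3.2) also holds for some rational weight $\lambda'=q/N$, with integers $0<q<N$.

Let $m=n=N^2$ and $\lambda=m^{-1/2}=1/N$. Let $D$ have entries $1/q$ in its leading $q\times q$ block and zeros elsewhere. Then

$$\|D\|_2=\|D\|_*=\|D\|_F=1,\qquad\lambda|D|_1=\lambda',$$

and (3.1) holds with the same $\mu_0$, $\eta$, and $\bar\mu$ as before.

Thresholding the singular values of $xD$ at level $\theta$ gives $\mathcal S_\theta[x]D$, and thresholding its entries gives $\mathcal S_{q\theta}[x]D$. The matrix iterates are therefore $(a_kD,e_kD)$, where $(a_k,e_k)$ are the scalar iterates for the weight $\lambda'$. The map $(a,e)\mapsto(aD,eD)$ preserves distances and objective values.

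It remains to check that $X^*=(0,(1-\lambda'\bar\mu)D)$ minimizes the matrix objective. Its residual is $R=D-A^*-E^*=\lambda'\bar\mu D$. Since $\|R\|_2\le\bar\mu$, we have $R\in\bar\mu\,\partial\|A^*\|_*$. Since $R=\lambda\bar\mu\operatorname{sgn}(E^*)$, we have $R\in\lambda\bar\mu\,\partial|E^*|_1$. Hence $0\in\partial F(X^*)$, and (3.2) carries over. ∎
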